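# Re-Ranking in Logic Screening: Graded Pooling Designs and the Exact Threshold of Greedy Decoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Logic Screening method (LoSc) of Li, Chai and Lai discards the samples that occur in negative pools, ranks the others by their number of positive pools, and reports the top $k$ or $2k$. We determine how far this approach can be improved when each sample may join an arbitrarily prescribed number of random pools. For $k=n^{\theta+o(1)}$ positives among $n$ samples, we obtain matching upper and lower bounds, including the leading constant. If the ranking is computed once, it gains nothing over elimination alone, and the Top-$2k$ list needs $k\ln(n/k)/\ln^2 2$ tests. If it is updated greedily after each selection, the constant $\ln^2 2$ is replaced by an explicit integral, which is larger for every $\theta<1/2$ and tends to the information-theoretic limit $\ln 2$ as $\theta\to0$. The optimum is attained by a graded design. Consequently, the classical SCOMP decoder can beat the threshold to which it is confined on constant-weight designs. For every $\theta$, plain greedy decoding finds almost all positives with an asymptotically optimal number of tests.

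**Index Terms:** group testing, greedy decoding, over-selection, sample usage, sharp thresholds.

## I. Introduction

Pooling allows a laboratory to locate a few infections in a large population with far fewer tests than samples [2]. When results are urgent, all pools are tested in one round, and the cost depends on both the pooling design and the decoder. With $k$ positives among $n$ samples, no such pair can succeed with asymptotically fewer than $k\log_2(n/k)$ tests. This is the *counting bound*.

The simplest decoders are combinatorial. COMP [3] reports every sample that avoids the negative pools. Aldridge, Baldassini and Johnson [4] introduced DD and SCOMP, the latter of which extends the output of DD by greedily covering the positive pools. For $k=n^\theta$ with $\theta<1/2$, Johnson, Aldridge and Scarlett [5] showed that about $k\ln(n/k)/\ln^22$ tests suffice for DD when all samples join nearly the same number of pools. This is 44% above the counting bound. Coja-Oghlan et al. [6] proved that SCOMP does no better on that design, refuting a conjecture. On the standard random designs, no efficient decoder is known to beat this figure even for approximate recovery, and there is evidence of a computational gap [8]. The optimal number of tests was reached in [7] by a spatially coupled design with a purpose-built decoder. More recently, McMorrow and Scarlett [9] found the information-theoretic limit for reporting a superset of the positives, and Franco-Vivo [10] proposed a reweighted SCOMP.

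Li, Chai and Lai [1] proposed LoSc, which ranks the COMP candidates and keeps the top $k$ or $2k$. Their best guarantee uses about $e\,k\ln n$ tests. Two features of that work suggest our question. First, every pool of a candidate is positive, so LoSc ranks candidates by the number of pools they joined, which the designer controls. Second, the introduction of [1] describes an iterative greedy selection, whereas its algorithm and theorems sort only once. We ask how many tests each rule needs when the usage of every sample is chosen optimally.

We answer this for both rules and both list sizes. Unequal usage does not help a single sort. It does help greedy selection, because each correct choice makes the next one easier, so samples chosen later need fewer pools. We construct the best usage profile and prove that no other profile improves on it.

The principle is borrowed from coding theory, where it appears as power allocation with successive decoding [12], rate splitting [14] and irregular degree sequences [13]. Counting unexplained pools is also central to [7]. For maximum coverage without a planted solution, experiments in [11] indicate that unequal degrees help the greedy algorithm. To our knowledge, the thresholds below are new, and SCOMP was not previously known to beat $k\ln(n/k)/\ln^22$ on any design. We do not use fewer tests than [7], which is optimal among all decoders for exact recovery.

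Section II fixes the model, and Section III gives the design, the decoders and the theorems. Section IV evaluates the thresholds, and Section V concludes. The proofs are in the appendices.

## II. Problem Statement

The set $S$ of positives is a uniformly random $k$-subset of $[n]$, where $k=n^{\theta+o(1)}$ and $\theta\in(0,1)$ is fixed. There are $m$ pools. Sample $j$ joins the pools in its *column* $c_j\subseteq[m]$, and its *weight* is $d_j=|c_j|$. As in the proofs of [1], a pool is positive exactly when it contains a positive sample. For $A\subseteq[n]$ put
$$V(A)=[m]\setminus\bigcup_{j\in A}c_j,\qquad v(A)=|V(A)|/m .$$
The negative pools form the set $N=V(S)$. The *candidates* form the set $C=\{j:c_j\cap N=\emptyset\}\supseteq S$.

A decoder returns a list $\hat S$ of at most $L\in\{k,2k\}$ samples, and it *succeeds* if $S\subseteq\hat S$. To treat both list sizes together, let
$$\ell=L-k+1,\qquad \Lambda=\ln\frac n\ell,\qquad \tau=\min\Big\{1,\lim\frac{\ln k}{\Lambda}\Big\}.$$
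For Top-$k$ we have $\Lambda=\ln n$ and $\tau=\theta$. For Top-$2k$ we have $\Lambda\sim\ln(n/k)$ and $\tau=\min\{1,\theta/(1-\theta)\}$.

We write w.h.p. for "with probability $1-o(1)$ as $n\to\infty$". The binary entropy $h(\cdot)$ and the binary divergence $D(\cdot\|\cdot)$ are in nats.

## III. Logic Screening with Re-Ranking

### A. Pooling Design

*a) Weighted designs.* Choose any weights $d_1,\dots,d_n$. Let the columns be uniformly random subsets of $[m]$ of these sizes, independent of each other and of $S$. Our lower bounds hold for all choices of weights, and hence also for random weights. They therefore cover the unconstrained and sample-constrained designs of [1].

*b) Graded designs.* For $q\in(0,1)$ and $\sigma\in(0,1]$, define
$$a_q(v)=v\ln\frac{v}{v-q},\qquad b(q)=\ln\frac1{1-q},\qquad \phi_{\sigma,q}(v)=\min\Big\{a_q(v),\frac{b(q)}{\sigma}\Big\},$$
with $a_q(v)=\infty$ for $v\le q$. On $(q,1]$ the function $a_q$ decreases from $\infty$ to $b(q)$. Thus $\phi_{\sigma,q}$ is nonincreasing and Lipschitz in $v$, and it is jointly continuous in $(q,v)$. Put
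$$F(\sigma,q)=\int_q^1\phi_{\sigma,q}(v)\,\frac{dv}{v},\qquad F(\sigma)=\max_{0<q<1}F(\sigma,q).$$
Define $\bar v:[0,1]\to[q,1]$ by $\int_{\bar v(x)}^1\phi_{\sigma,q}(v)\,dv/v=xF(\sigma,q)$. The *graded design* with parameters $(\lambda,\sigma,q)$ is the weighted design with
$$m=\Big\lceil\frac{k\lambda}{F(\sigma,q)}\Big\rceil,\qquad d_j=\lceil w(j/n)\rceil,\qquad w(x)=\frac{\lambda}{\phi_{\sigma,q}(\bar v(x))}.$$
The profile $w$ is nonincreasing, from $\lambda/b(q)$ down to $\sigma\lambda/b(q)$.

To motivate this choice, suppose that a fraction $q$ of the pools is negative and a fraction $v$ is untouched by the samples selected so far. A remaining positive of weight $d$ lies in about $dv$ untouched pools, all of them positive. A negative sample imitates it with probability about $e^{-d\,a_q(v)}$, so we want $d\,a_q(v)\ge\Lambda$. Every positive also needs a pool containing no other positive, which requires $d\,b(q)\ge\ln k$.

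### B. Decoding Algorithm

Both decoders return $C$ if $|C|\le L$, and both break ties in favor of the smaller index. When $|C|>L$, the *static decoder* returns the $L$ heaviest candidates. This is Algorithm 1 of [1]. The *greedy decoder* proceeds as follows.

> **Algorithm 1: Greedy decoder**
>
> 1. Set $\hat S\leftarrow\emptyset$, and let $R\leftarrow[m]\setminus N$ be the set of *unexplained* pools.
> 2. While $R\ne\emptyset$ and $|\hat S|<L$: pick the candidate $j$ with the largest *score* $|c_j\cap R|$, add it to $\hat S$, and set $R\leftarrow R\setminus c_j$.
> 3. Return $\hat S$.

To *prune* the list, keep only those samples that are its sole member in some pool. On the graded designs used below, decoding and pruning take $O(n\log n)$ operations: maintain the scores as counters, and scan the candidates once for each score value.

### C. Performance Guarantees

Throughout, $\epsilon\in(0,1)$ is fixed.

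**Theorem 1 (Greedy Decoder, Graded Design).** *Fix $q\in(0,1)$ and use the graded design with $\lambda=(1+\epsilon)\Lambda$ and $\sigma=\tau$, so that*
$$m=\big\lceil(1+\epsilon)\,k\Lambda/F(\tau,q)\big\rceil .$$
*Then w.h.p. the greedy decoder succeeds and every pool contains $(1+o(1))(n/k)\ln(1/q)$ samples. If $\tau<1$, then w.h.p. Algorithm 1 run without the limit $L$ stops after $k+o(k)$ picks, exactly $k$ in the Top-$k$ case, and pruning returns exactly $S$.*

Appendix A contains the proof. The next two theorems are proved in Appendices B and C.

**Theorem 2 (Static Decoder, All Weighted Designs).** *On every weighted design with $m\le(1-\epsilon)\,k\Lambda/\ln^22$, the static decoder fails w.h.p.*

**Theorem 3 (Greedy Decoder, All Weighted Designs).** *On every weighted design with $m\le(1-\epsilon)\,k\Lambda/F(\tau)$, the greedy decoder fails w.h.p.*

*Optimal number of tests.* By Theorems 1 and 3, the exact threshold of the greedy decoder over weighted designs is $k\Lambda/F(\tau)$. Theorem 2 is also sharp, since equal weights and $(1+\epsilon)k\Lambda/\ln^22$ tests already give $|C|\le L$ w.h.p. [5], [9].

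We have $F(1,q)=\ln q\,\ln(1-q)$, whose maximum is $\ln^22$. For $\sigma<1$,
$$F(\sigma)>\ln^22,\qquad \ln2-2^{-1/\sigma}\le F(\sigma,\tfrac12)\le F(\sigma)<\ln2. \tag{1}$$
Indeed, $\phi_{\sigma,q}>b(q)$ on $(q,1)$, and $\int_q^1a_q(v)\,dv/v=h(q)$. At $q=1/2$, the truncation in $\phi_{\sigma,q}$ removes at most $\int_0^1(\ln(1/x)-\sigma^{-1}\ln2)^+dx=2^{-1/\sigma}$ from this integral.

The following consequences are proved at the end of Appendix A.

**Corollary 1 (Counting Bound).** *For every $\theta\in(0,1)$ there is a graded design with $m\le(1+\epsilon)k\log_2(n/k)$ on which w.h.p. the greedy Top-$k$ list contains $(1-o(1))k$ positives. No design and decoder achieve this with $(1-\epsilon)k\log_2(n/k)$ tests.*

**Corollary 2 (SCOMP).** *Let $(2+\epsilon)\theta<1$. On a graded design with $\lceil(1+\epsilon)k\ln n/F(\theta)\rceil$ tests, SCOMP with ties broken by index returns exactly $S$ w.h.p.*

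**Remark 1.** Grading needs no relaxation of the two constraints studied in [1]. For given $\lambda$ and $q$, the maximum sample usage $P_c=\lceil\lambda/b(q)\rceil$ and the pool size $P_r\sim(n/k)\ln(1/q)$ are those of the equal-weight design $\sigma=1$.

## IV. Results

Let $v_0$ solve $a_q(v_0)=b(q)/\sigma$. Integration gives
$$F(\sigma,q)=h(q)-v_0\,h(q/v_0)+\frac{b(q)}\sigma\ln\frac{v_0}q .$$
Table I lists asymptotic test counts. The greedy rows use $q=1/2$, and optimizing $q$ can only lower them.

**Table I. Number of tests divided by $k\log_2(n/k)$**

| Method | $\theta=0.1$ | $\theta=0.2$ | $\theta=0.3$ | $\theta=0.4$ |
|---|---|---|---|---|
| Top-$k$ guarantee of [1, Theorem 3] | 2.094 | 2.355 | 2.692 | 3.140 |
| Static Top-$k$, best weights | 1.603 | 1.803 | 2.061 | 2.404 |
| Static Top-$2k$, best weights | 1.443 | 1.443 | 1.443 | 1.443 |
| DD or SCOMP, constant weights [5], [6] | 1.443 | 1.443 | 1.443 | 1.443 |
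| **Greedy Top-$k$, graded** | **1.111** | **1.251** | **1.439** | **1.708** |
| **Greedy Top-$2k$, graded** | **1.000** | **1.003** | **1.032** | **1.133** |

Grading lets SCOMP beat its constant-weight threshold for all $\theta\le0.3$. With over-selection, the greedy decoder beats that threshold for all $\theta<1/2$, and by (1) its relative excess over the counting bound is exponentially small in $1/\theta$. In this range it makes only $o(k)$ extra selections. Pruning removes them, so the follow-up tests used in [1] become unnecessary.

## V. Conclusion

We have found the exact number of tests needed by static and greedy ranking over all column-weight profiles. The ranking and over-selection ideas of LoSc come close to the counting bound once the weights are graded and the scores are updated. The results are asymptotic and assume noiseless tests. Theorems 2 and 3 do not cover structured matrices or the fixed-pool-size design of [1]. Whether such a design can lower the greedy threshold remains open.

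## Appendix A: Proof of Theorem 1

We use the following standard facts [15], [16].

- The membership indicators of a uniform subset of given size are negatively associated. Negative association is preserved under independent unions and under increasing functions of disjoint groups of variables.
- A sum of at most $m$ negatively associated indicators deviates from its mean by $y$ or more with probability at most $2e^{-2y^2/m}$.
- If a fraction $p>\xi$ of a set is marked, a uniform $d$-subset has at most $\xi d$ marked elements with probability at most $e^{-dD(\xi\|p)}$.

**Lemma 1.** *In any weighted design with $m=\Omega(k\ln n)$, w.h.p. every $A\subseteq S$ satisfies*
$$\Big|v(A)-\prod_{j\in A}(1-d_j/m)\Big|\le(\ln n)^{-1/3}.$$

*Proof.* Given $S$ and $A$, the indicators of $i\in V(A)$, for $i\in[m]$, are negatively associated, and each has the displayed product as its mean. The failure probability is at most $2^{k+1}\exp(-2m(\ln n)^{-2/3})=o(1)$. ∎

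Consequently, uniformly over disjoint $A,A'\subseteq S$,
$$v(A)-v(A\cup A')=v(A)\Big(1-\prod_{j\in A'}(1-d_j/m)\Big)+o(1). \tag{2}$$

Now take a graded design with $\lambda=(1+\epsilon)\Lambda$ and any fixed $\sigma$ and $q$. Write $\phi=\phi_{\sigma,q}$, $b=b(q)$ and $\Delta=\max_jd_j=O(\ln n)$. Differentiating the definition of $\bar v$ gives $(\ln\bar v)'=-F(\sigma,q)/\phi(\bar v)$. Hence
$$\frac km\int_0^xw(y)\,dy=-\ln\bar v(x)+o(1). \tag{3}$$
W.h.p. the $i$th positive has index $(i/k+o(1))n$, uniformly in $i$. Lemma 1 and (3) then give $\hat q:=v(S)=q+o(1)$. Each pool size is a sum of independent indicators with mean $(1+o(1))(n/k)\ln(1/q)$, so the Chernoff bound proves the claim about pool sizes.

We analyze Algorithm 1 without the limit $L$. Fix a constant $G\ge2b/(\sigma q)$, and put
$$g(R)=\min\Big\{G,\ \ln\frac{|R|+|N|}{|R|}\Big\},\qquad \Lambda'=(1+\epsilon/2)\Lambda,\qquad \gamma=\epsilon(1-\theta)/4 .$$
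A pick $j$, made when the unexplained set is $R$, is *strong* if $|c_j\cap R|\,g(R)\ge\Lambda'$. It is *false* if $j\notin S$.

**Lemma 2.** *There is a constant $K$ such that w.h.p.:*

*(i) there are fewer than $\ell n^{-\gamma}$ strong false picks;*

*(ii) for every $j\in S$, at most $K$ pools of $c_j$ contain a strong false pick.*

*Proof.* Condition on $S$ and on the columns of the positives. Fix distinct negatives $i_1,\dots,i_z$. For $s\le z$, let *run $s$* be the run with $i_s,\dots,i_z$ removed from the population. It does not depend on their columns.

Suppose that $i_1,\dots,i_z$ are strong picks, in this order. Then the actual run agrees with run $s$ until $i_s$ is picked. So for each $s$ the following event $E_s$ occurs: $c_{i_s}$ avoids $N$, and $|c_{i_s}\cap R|\,g(R)\ge\Lambda'$ for some unexplained set $R$ of run $s$.

For $u\le\Delta$, let $R^u$ be the first set of run $s$ with $u\,g(R^u)\ge\Lambda'$, if there is one. The sets of a run decrease, so $E_s$ implies that $c_{i_s}$ avoids $N$ and has at least $u$ pools in $R^u$, for some $u$. Given its size, $c_{i_s}\cap(R^u\cup N)$ is a uniform subset of $R^u\cup N$. For each $u$, the probability is therefore at most
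$$\Big(\frac{|R^u|}{|R^u|+|N|}\Big)^u\le e^{-\Lambda'}.$$
Taking $z=1$, the expected number of strong false picks is at most $n\Delta e^{-\Lambda'}=\Delta\ell e^{-\epsilon\Lambda/2}=o(\ell n^{-\gamma})$. Markov's inequality gives (i).

For (ii), fix $j\in S$ and add to $E_s$ the requirement that $c_{i_s}$ meets $c_j$. A given pool of $c_j$ lies in $c_{i_s}$ with probability at most $\Delta/m$. Conditionally on this, the same estimate applies to the rest of the column with $u-1$ in place of $u$, at the cost of a factor $e^G$. So, given all other columns, $E_s$ has probability at most $\Delta^3e^{G-\Lambda'}/m\le n^{-1-\gamma}$, where we used $\ell\le m$.

The events $E_1,\dots,E_{s-1}$ do not depend on $c_{i_s}$, so these bounds multiply. Summing over sequences, the probability that $z$ strong false picks meet $c_j$ is at most $n^{-\gamma z}$. Take $z=\lceil1/\gamma\rceil$ and sum over $j\in S$.

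Finally, two given columns share $y$ pools with probability at most $(\Delta^2/m)^y$. Hence w.h.p. no two columns share $\lceil3/\theta\rceil$ pools, and (ii) holds with $K=z\lceil3/\theta\rceil$. ∎

**Lemma 3.** *For every sufficiently small fixed $\eta>0$, the following holds w.h.p. Whenever at most $(1-2\eta)k$ positives and at most $\ell n^{-\gamma}$ negatives have been picked, the run continues and its next pick is strong.*

*Proof.* The constants in $O(\eta)$ below depend only on $\sigma$ and $q$. Let $A$ be the set of positives picked so far, and write $|A|=xk$ and $v=v(A)\ge\hat q$. Let $A'$ consist of the $\lceil\eta k\rceil$ unpicked positives of smallest index. Their indices are at most $(x+\eta+o(1))n$. Since $w/\lambda$ is Lipschitz and bounded away from zero, their weights are at least $(1-O(\eta))w(x)$.

The false picks cover $o(m)$ pools. By (2), the columns of $A'$ therefore cover at least $(1-O(\eta))\,v\,\eta k\,w(x)$ unexplained pools. So the largest score $u$ satisfies
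$$u\ge(1-O(\eta))\,v\,w(x). \tag{4}$$

The same bound held at all earlier steps, and picking a positive reduces $|V(A)|$ by at least its score. Together with (3), this gives
$$v\le\prod_{i<xk}\Big(1-(1-O(\eta))\frac{w(i/k)}m\Big)\le\bar v(x)+O(\eta).$$
Moreover $|R|\le(v-\hat q)m$ and $Gv\ge b/\sigma$. Thus
$$v\,g(R)\ge\min\{Gv,\ a_{\hat q}(v)\}\ge\phi(v)-o(1)\ge(1-O(\eta))\,\phi(\bar v(x)).$$
Combining this with (4) yields $u\,g(R)\ge(1-O(\eta))\lambda\ge\Lambda'$ for small $\eta$. ∎

*Proof of Theorem 1.* Set $\sigma=\tau$. If $\tau=1$, all weights equal $\lceil\lambda/b\rceil$. Given $\hat q=q+o(1)$, the expected number of negative candidates is at most $n(1-\hat q)^{\lambda/b}=o(\ell)$. So $|C|\le L$ w.h.p., and the decoder succeeds.

Suppose that $\tau<1$. Then every weight satisfies $d_jb\ge\tau\lambda=(1+\epsilon+o(1))\ln k$. For $j\in S$, call the pools in $c_j\cap V(S\setminus\{j\})$ *private*. Choose constants $q'<q$ close to $q$ and $\xi>0$ small, so that $d_jD(\xi\|q')\ge(1+\epsilon/2)\ln k$ for all $j$.

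Given $S$, the set $V(S\setminus\{j\})$ is independent of $c_j$. When it has at least $q'm$ elements, $j$ has at most $\xi d_j$ private pools with probability at most $k^{-1-\epsilon/2}$. All these sets contain $N$, and $|N|\ge q'm$ w.h.p. Hence w.h.p. every positive has at least $\zeta\lambda$ private pools, where $\zeta=\xi\tau/b$.

Choose $G\ge2/\zeta$, and then choose $\eta$ small. We show by induction that every pick is strong. Assume that all earlier picks were strong, so that Lemma 2 applies to all earlier false picks.

- If at most $(1-2\eta)k$ positives have been picked, Lemma 3 applies.
- Otherwise $|R|\le2\eta k\Delta=O(\eta)m$, so $g(R)=G$ for small $\eta$. Since $R\ne\emptyset$, some positive is unpicked. It has at least $\zeta\lambda-K\ge\zeta\lambda/2$ private pools in $R$, so the next pick is strong.

By Lemma 2(ii), every positive now has a private pool containing no false pick. It must therefore be picked before $R$ becomes empty, and it survives pruning. A false pick does not survive pruning, because each of its pools contains a positive. By Lemma 2(i) there are $o(k)$ false picks, and there are none when $L=k$. In particular, the run ends within $L$ picks. ∎

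*Proof of Corollary 1.* Lemmas 2 and 3 hold for every fixed $\sigma$. Apply them with $\ell=k+1$, $q=1/2$ and $\epsilon/2$ in place of $\epsilon$. By (1), a small $\sigma$ gives $m\le(1+\epsilon)k\log_2(n/k)$. By induction, all picks are strong until more than $(1-2\eta)k$ positives have been picked, and only $o(k)$ of them are false. Since $\eta$ is arbitrary, the first claim follows.

The second claim is the usual counting argument. A list of size $k$ contains all but $o(k)$ members of at most $2^k\binom n{o(k)}=\binom nk^{o(1)}$ sets $S$, and there are at most $2^m$ lists. ∎

*Proof of Corollary 2.* SCOMP first accepts each sample that is the only candidate in some positive pool, and then runs the greedy loop [4]. Use Theorem 1 with $L=k$ and the maximizing $q$. It suffices to show that the first stage accepts nothing.

A constant fraction of the samples has weight $\lceil\theta\lambda/b\rceil$. Given the columns of the positives, each negative of this weight is independently a candidate lying in a specified positive pool with probability $n^{-(2+\epsilon)\theta+o(1)}$. Since $(2+\epsilon)\theta<1$, w.h.p. every positive pool contains a negative candidate as well as a positive. ∎

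## Appendix B: Proof of Theorem 2

Assume that $m\le(1-\epsilon)k\Lambda/\ln^22$. Everything before the last paragraph of this appendix applies to both decoders. A statement holds *w.h.p. on success* if the probability that the decoder succeeds and the statement fails is $o(1)$. From now on, $q=v(S)$ denotes the random fraction of negative pools.

For a fixed matrix, each outcome vector leads to success for at most $\binom Lk\le4^k$ sets $S$, while $\binom nk\ge(n/k)^k$. So we may assume $m\ge\frac12k\ln(n/k)$, and thus $m=\Theta(k\ln n)$. At most $2e^{mh(q_0)}$ outcome vectors have $q\notin[q_0,1-q_0]$. For a small enough constant $q_0>0$, it follows that $q\in[q_0,1-q_0]$ w.h.p. on success. Lemma 1 then gives
$$\sum_{j\in S}d_j\le m\ln(1/q)+o(m)=O(k\ln n). \tag{5}$$

Call a value $d$ *common* if $d\le\ln^2n$ and at least $n/\ln^3n$ samples have weight $d$. By (5), only $O(k/\ln n)$ positives have weight above $\ln^2n$. The expected number of positives with any other uncommon weight is also $O(k/\ln n)$. So w.h.p. on success, all but $o(k)$ positives have common weight.

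In particular, we may assume that common values exist. Let $d_*$ be the smallest one, and note that it is not random. From (5) and $\ln q\ln(1-q)\le\ln^22$ we obtain
$$d_*\,b(q)\le(1+o(1))\frac mk\ln^22\le(1-\epsilon+o(1))\Lambda. \tag{6}$$

Condition on $S$ and on the columns of the positives, with (6) and $q\in[q_0,1-q_0]$ in force. Each negative of weight $d_*$ is independently a candidate with probability $(1-o(1))e^{-d_*b(q)}$. Split the samples of weight $d_*$ into a first and a second half by index. By (6) and the Chernoff bound, w.h.p. the first half contains at least $\ell e^{\epsilon\Lambda/2}$ negative candidates. Hence, w.h.p. on success,
$$|C|\ge k+\ell e^{\epsilon\Lambda/2}>L. \tag{7}$$

Since $k/\ln^3n\to\infty$, w.h.p. the second half contains a positive. The static decoder ranks all negative candidates of the first half above it. There are more than $L-k$ of them, so the list cannot contain $S$. ∎

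## Appendix C: Proof of Theorem 3

Since $F(\tau)\ge\ln^22$, the setting and conclusions (5)–(7) of Appendix B apply. By (7), success requires every positive to be picked by Algorithm 1.

We show that almost every positive must meet both weight requirements of Section III-A. The first lemma adapts the disguised-item argument of [6], [7] to lists.

**Lemma 4.** *W.h.p. on success, $d_*b(q)\ge(1-o(1))\ln k\ge(\tau-o(1))\Lambda$. In particular, $d_*=\Theta(\ln n)$.*

*Proof.* Call $j\in S$ *disguised* if $V(S\setminus\{j\})=N$. Fix the matrix. Consider the sets $S$ on which the decoder succeeds, (7) holds, and some member $j$ is disguised.

For each $i\in C\setminus\hat S$, the set $S'=(S\setminus\{j\})\cup\{i\}$ has the same outcomes as $S$, and hence the same list. There are at least $\ell(e^{\epsilon\Lambda/2}-1)$ choices of $i$. Conversely, $S'$ determines $i$ as its only member outside the list, and it leaves at most $\ell$ choices of $j\in\hat S\setminus S'$. So the sets $S$ under consideration form a fraction at most $1/(e^{\epsilon\Lambda/2}-1)$ of all $k$-sets. Thus w.h.p. on success no positive is disguised.

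W.h.p. at least $\lceil k/\ln^4n\rceil$ positives have weight $d_*$. Let $T$ consist of the first $\lceil k/\ln^4n\rceil$ of them, and put $q'=v(S\setminus T)$. Then $0\le q'-q\le|T|d_*/m=o(1)$.

Condition on the columns of $S\setminus T$, with $q'\le1-q_0/2$. Each member of $T$ independently avoids $V(S\setminus T)$ with probability $(1-o(1))e^{-d_*b(q')}$, and it is then disguised. If $d_*b(q')\le(1-\beta)\ln k$ for a fixed $\beta>0$, some member is disguised w.h.p. Finally, (6) gives $d_*=O(\ln n)$, so $d_*b(q')=d_*b(q)+o(\ln n)$. The lemma follows. ∎

The next lemma says that competition from negatives keeps the greedy score high. For a set $R$ of positive pools, let $\pi(d,u,R)$ be the probability that a uniform $d$-subset of $[m]$ avoids $N$ and has exactly $u$ pools in $R$. Put $r=|R|/m$. If $u\le d\le\ln^2n$, and both $r$ and $1-q-r$ are at least $\ln^{-2}n$, then
$$\pi(d,u,R)=(1+o(1))\binom du r^u(1-q-r)^{d-u}. \tag{8}$$

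**Lemma 5.** *Fix $\beta>0$. W.h.p. on success, the following holds at every step. If $d$ is common and the current unexplained set $R$ satisfies $\pi(d,u,R)\ge e^{-(1-\beta)\Lambda}$, then the pick has score at least $u$.*

*Proof.* Fix $S$, a set $B$ of at most $\ell-1$ negatives, a step $t\le L$, and values $d$ and $u$. The columns of $S\cup B$ determine the unexplained set $R$ at step $t$ of the run restricted to $S\cup B$. Condition on these columns, and suppose that $\pi(d,u,R)\ge e^{-(1-\beta)\Lambda}$.

At least $n/\ln^3n-2k$ other samples have weight $d$. The probability that none of them is a candidate with $u$ pools in $R$ is at most $\exp(-\ell e^{\beta\Lambda}/(2\ln^3n))$. This allows a union bound over the $n^{\ell+O(1)}$ choices of $(B,t,d,u)$. A successful run has at most $\ell-1$ false picks, and it equals the restricted run in which $B$ is the set of those picks. ∎

The last lemma says that the unexplained pools do not favor any group of unpicked positives, even after many false picks.

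**Lemma 6.** *W.h.p. the following holds at every step. Let $A$ be the set of positives already picked, let $R\ne\emptyset$ be the unexplained set, and put $\rho=|R|/|V(A)\setminus N|$. Then, uniformly over $A'\subseteq S\setminus A$,*
$$\Big|R\cap\bigcup_{j\in A'}c_j\Big|\le\rho\,v(A)\sum_{j\in A'}d_j+o(m).$$

*Proof.* Fix $S$, disjoint sets $A,A'\subseteq S$, and $t\le L$. Condition on $N$ and on all columns outside $S\setminus A$. This determines the run in which members of $S\setminus A$ may not be picked, stopped early if no allowed candidate has positive score. Let $R'$ be the intersection of $V(A)$ with the unexplained set after $t$ steps of this run. Then $R'\subseteq U:=V(A)\setminus N$, and we may assume $U\ne\emptyset$.

The conditioning requires only that the columns of $S\setminus A$ avoid $N$ and jointly cover $U$. Their joint law is therefore invariant under permutations of $U$. So $X=V(A)\setminus V(A\cup A')$ is, given its size, a uniform subset of $U$. It follows that
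$$|X\cap R'|\le|X|\,|R'|/|U|+m(\ln n)^{-1/3},$$
except with probability $2\exp(-2m(\ln n)^{-2/3})$. Take a union bound over the at most $3^k(L+1)$ choices of $(A,A',t)$.

If the actual run picks exactly the positives in $A$ during its first $t$ steps, the two runs agree up to that time, and $R'=R$. The left side of the claim is then $|X\cap R'|$. By (2), $|X|\le v(A)\sum_{j\in A'}d_j+o(m)$. ∎

*Proof of Theorem 3.* Put $\delta=\epsilon/4$. Consider a successful run for which all the preceding conclusions hold, with $\beta=\delta/2$ in Lemma 5. We derive a contradiction for large $n$.

For $j\in S$, let $A_j$ be the set of positives picked before $j$, and put $v_j=v(A_j)$. Let $r_j$ be the fraction of pools that are unexplained just before $j$ is picked, and let $u_j$ be its score. Then $0<r_j\le v_j-q$. Put $\rho_j=r_j/(v_j-q)$. Call $j$ *early* if $d_j$ is common and
$$d_j\,a_q(v_j)<(1-\delta)\Lambda .$$
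An early positive has $d_*\le d_j\le\Lambda/b(q_0)$, so $d_j=\Theta(\ln n)$. We show that at most $(\delta+o(1))k$ positives are early.

*a) The two ends of the run.* Let $r_0\le q_0/2$ be a small constant. At most $m/\ln^2n=o(k)$ picks are made when the unexplained fraction $r$ is below $\ln^{-2}n$.

For a pick with $\ln^{-2}n\le r<r_0$, put $u=\lfloor\epsilon\Lambda/(4\ln(1/r))\rfloor$, which tends to infinity. If $r_0$ is small, Lemma 4 gives $u\le d_*$, and (6) and (8) give
$$\pi(d_*,u,R)\ge(1-o(1))\,r^u(1-q-r_0)^{d_*}\ge e^{-(1-\epsilon/4)\Lambda}.$$
By Lemma 5, the score $u'$ of this pick satisfies $u'\ln(1/r)\ge\epsilon\Lambda/5$. The pick lowers $r$ by $u'/m$, so the number of such picks is at most
$$\frac{5m}{\epsilon\Lambda}\int_0^{r_0}\ln\frac1x\,dx=O\big(kr_0\ln(1/r_0)\big).$$

Also, Lemma 1 gives $v_j\le\exp(-(|A_j|-o(k))d_*/m)+o(1)$, so only $O(r_0k)$ positives have $v_j>1-r_0$. Fix $r_0$ so that at most $\delta k$ positives have $r_j<r_0$ or $v_j>1-r_0$. Let $Q$ be the set of early positives of neither kind.

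*b) Members of $Q$ have unusually high scores.* Take $j\in Q$ and drop the subscripts. We have $r/(1-q)\in[r_0,1-r_0]$ and $\rho v\le1-r_0$. From (8) and $\binom du\ge e^{dh(u/d)}/(d+1)$, every $u\le d$ satisfies
$$\pi(d,u,R)\ge\frac{1-o(1)}{d+1}\exp\Big(-d\Big[b(q)+D\Big(\frac ud\,\Big\|\,\frac r{1-q}\Big)\Big]\Big).$$
Joint convexity gives $D(\rho x\|\rho y)\le D(x\|y)$ for $0<\rho\le1$. Since $r=\rho(v-q)$,
$$b(q)+D\Big(\rho v\,\Big\|\,\frac r{1-q}\Big)\le b(q)+D\Big(v\,\Big\|\,\frac{v-q}{1-q}\Big)=a_q(v).$$

The function $D$ is uniformly continuous on $[0,1]\times[r_0,1-r_0]$, and $j$ is early. So there is a constant $\kappa\in(0,r_0)$, independent of $j$, such that $u=\lceil d(\rho v+\kappa)\rceil$ satisfies $\pi(d,u,R)\ge e^{-(1-\delta/2)\Lambda}$. Lemma 5 yields
$$u_j\ge d_j(\rho_jv_j+\kappa)\qquad\text{for all }j\in Q. \tag{9}$$

*c) The set $Q$ is small.* Partition $Q$ according to the cell of a fixed fine grid that contains $(v_j,r_j)$. Since $v_j-q\ge r_0$, the grid can be chosen so that $\rho_jv_j$ varies by at most $\kappa/2$ within each part. The number of parts is bounded.

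Let $A'$ be one part, and let $R,\rho,v$ refer to the moment just before its first member is picked. The pools newly explained by the members of $A'$ are distinct and lie in $R$. By (9) and Lemma 6,
$$(\rho v+\kappa/2)\sum_{j\in A'}d_j\le\sum_{j\in A'}u_j\le\rho v\sum_{j\in A'}d_j+o(m).$$
Thus $|A'|d_*=o(m)$, and so $|Q|=o(k)$.

*d) Summation.* By the preceding steps and Lemma 4, all but $(\delta+o(1))k$ positives satisfy $d_j\,\phi_{\tau,q}(v_j)\ge(1-\delta)\Lambda$.

Put $p_j=\prod_{i\in A_j}(1-d_i/m)$, so that $p_j=v_j+o(1)$ by Lemma 1. Since $\phi_{\tau,q}$ is nonincreasing,
$$\frac{d_j}m\,\phi_{\tau,q}(p_j)\le\int_{p_j(1-d_j/m)}^{p_j}\phi_{\tau,q}(v)\,\frac{dv}v .$$
As $j$ ranges over $S$, these intervals tile $[q+o(1),1]$. Moreover, $\phi_{\tau,q}(v)$ is uniformly continuous for $(q,v)\in[q_0,1-q_0]\times[0,1]$, and $\sum_{j\in S}d_j=O(m)$ by (5). Therefore
$$\big((1-\delta)^2-o(1)\big)k\Lambda\le\sum_{j\in S}d_j\,\phi_{\tau,q}(v_j)\le m\big(F(\tau,q)+o(1)\big)\le(1-\epsilon+o(1))\,k\Lambda .$$
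This is impossible for $\delta=\epsilon/4$ and large $n$. Hence the probability of success is $o(1)$. ∎

## References

[1] J. Li, L. Chai, and Y. Lai, "Sparse identification for automatic large-scale screening: A constraint-aware framework with ultra fast decoding algorithm," arXiv:2609.21321, 2026.

[2] R. Dorfman, "The detection of defective members of large populations," *Ann. Math. Statist.*, vol. 14, 1943.

[3] C. L. Chan, P. H. Che, S. Jaggi, and V. Saligrama, "Non-adaptive probabilistic group testing with noisy measurements: Near-optimal bounds with efficient algorithms," in *Proc. Allerton Conf.*, 2011.

[4] M. Aldridge, L. Baldassini, and O. Johnson, "Group testing algorithms: Bounds and simulations," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[5] O. Johnson, M. Aldridge, and J. Scarlett, "Performance of group testing algorithms with near-constant tests per item," *IEEE Trans. Inf. Theory*, vol. 65, 2019.

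[6] A. Coja-Oghlan, O. Gebhard, M. Hahn-Klimroth, and P. Loick, "Information-theoretic and algorithmic thresholds for group testing," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

[7] A. Coja-Oghlan, O. Gebhard, M. Hahn-Klimroth, and P. Loick, "Optimal group testing," *Combin. Probab. Comput.*, vol. 30, 2021.

[8] A. Coja-Oghlan, O. Gebhard, M. Hahn-Klimroth, A. S. Wein, and I. Zadik, "Statistical and computational phase transitions in group testing," in *Proc. COLT*, 2022.

[9] D. McMorrow and J. Scarlett, "Optimal non-adaptive group testing with one-sided error guarantees," arXiv:2506.10374, 2025.

[10] M. Franco-Vivo, "Novel decoding algorithm for noiseless non-adaptive group testing," arXiv:2601.07388, 2026.

[11] E. Balkanski, J. Chatzitheodorou, and F. Sentenac, "On the average-case performance of greedy for maximum coverage," arXiv:2604.24884, 2026.

[12] A. Joseph and A. R. Barron, "Fast sparse superposition codes have near exponential error probability for $R<\mathcal C$," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

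[13] M. Luby, M. Mitzenmacher, M. A. Shokrollahi, and D. Spielman, "Efficient erasure correcting codes," *IEEE Trans. Inf. Theory*, vol. 47, 2001.

[14] A. Grant, B. Rimoldi, R. Urbanke, and P. Whiting, "Rate-splitting multiple access for discrete memoryless channels," *IEEE Trans. Inf. Theory*, vol. 47, 2001.

[15] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.

[16] D. Dubhashi and D. Ranjan, "Balls and bins: A study in negative dependence," *Random Structures Algorithms*, vol. 13, 1998.
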